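# On the Smoothness of Optimal Adversarial Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classifiers that minimize adversarial error over all sets, for smooth positive class densities and Euclidean attacks of small radius $\varepsilon$. In dimension at most seven, we prove that every optimal classifier has a $C^\infty$ decision boundary with curvature $O(\varepsilon^{-1/2})$, however singular the Bayes boundary is. In dimension eight this conclusion fails for a pair of Gaussians. In every dimension, if the Bayes boundary is compact and nondegenerate and a tail condition holds, the optimal classifier is unique and depends smoothly on $\varepsilon\ge 0$. This gives the regular solution of the geometric evolution of García Trillos and Murray, whose existence they had to assume outside dimension one. Earlier results gave one optimal classifier of class $C^{1,1/3}$, or located the boundary to within $O(\varepsilon)$ without determining its regularity.

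## 1 Introduction

Small changes to an input can reverse the prediction of an accurate classifier (Szegedy et al., 2014), and the usual response is to train against the worst change of a given size (Madry et al., 2018). The ideal outcome of such training is a set of minimal adversarial error. These sets exist (Bhagoji et al., 2019; Awasthi et al., 2021), but they cannot be found one point at a time, and little is known about their shape.

García Trillos and Murray (2022) derived a curvature equation that a smooth optimal boundary must satisfy, and from it an evolution that starts at the Bayes boundary as the attack radius grows. They proved that this evolution gives the optimal classifier in dimension one. In higher dimensions their result is conditional on the existence of a regular solution. The difficulty is that the adversarial error does not see fine detail: once a point can be attacked, further oscillation of the boundary near it costs nothing at that point.

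In this work we settle the smoothness question for small radii in dimension at most seven, and for nondegenerate data in every dimension. We start from an idea that Li and Telgarsky (2023) used to study surrogate losses. The adversarial loss of a real-valued predictor is an integral of the zero-one losses of its thresholds, and optimal sets for different class weights can be compared through unions and intersections. We use this idea to build competitors. An optimal set must beat every blend of itself with a smooth predictor, and every cut of itself along a threshold of a smooth predictor. The first comparison controls scales far above $\varepsilon$, and the second remains valid below $\varepsilon$.

### 1.1 Our Contributions

1. **Comparison properties (Section 3).** We adapt the threshold decomposition and the ordering argument to our setting (cf. Lemmas 3.1 and 3.3). We then show that any optimal classifier satisfies a curvature inequality wherever a suitable smooth surface touches it (cf. Lemma 3.5).

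2. **Smoothness (Section 4).**
   - **Arbitrary smooth data.** For $d\le7$ and small $\varepsilon$, every optimal boundary is $C^\infty$, and it is unique for all but countably many class priors (cf. Theorem 4.1). The same proof classifies the entire minimizers of the associated nonlocal perimeter (cf. Corollary 4.2).
   - **Dimension eight.** For two explicit Gaussians in $\mathbb R^8$, every optimal boundary has a singular point or curvature of order at least $1/\varepsilon$ (cf. Theorem 4.3).
   - **Nondegenerate data.** In every dimension, we construct the smooth evolution from the Bayes boundary and prove that it gives the only optimal classifier (cf. Theorem 4.4).

## 2 Related Work

**Optimal adversarial predictors.** Bhagoji et al. (2019) and Pydi and Jog (2020) express the optimal error through optimal transport. Lemmas 3.1 and 3.3 are versions of the decomposition and ordering lemmas of Li and Telgarsky (2023). Related coarea and submodularity formulas appear in Chambolle et al. (2012) and Bungert et al. (2023).

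**Regularity and small radii.** Bungert et al. (2023) prove that some optimal classifier has a $C^{1,1/3}$ boundary, for general data and every radius. Bungert and Stinson (2024) identify a weighted perimeter as the small-radius limit. Morris and Murray (2024) prove Hausdorff convergence to the Bayes classifier, and Morris, Murray and Stinson (2026) obtain the rate $O(\varepsilon)$ under nondegeneracy. The latter work avoids the unknown regularity by building competitors at a farthest point, an argument related to Lemma 3.5. Under our hypotheses, Theorem 4.4 replaces this rate by an expansion to every order in every $C^k$ norm.

**Uniqueness.** Frank (2025) ties the adversarial consistency of convex losses to uniqueness of the optimal classifier up to degeneracy. Kim and Kwon (2026) study uniqueness of optimal potentials and attacks. Our uniqueness statements concern the decision boundary itself.

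**Minimal surfaces.** For equal constant densities, the adversarial error is the Minkowski-type perimeter for which Cesaroni et al. (2018) prove existence, compactness and density estimates. Our improvement of flatness follows the method of Savin (2007, 2009), including his use of sliding paraboloids. His theorems do not apply directly, since our boundary is not known to be a graph and our curvature inequality has a nonlocal hypothesis. Caffarelli and Valdinoci (2013) obtain regularity from a classical limit for fractional perimeters. The barriers in Theorem 4.3 are in the style of Bombieri et al. (1969) and De Philippis and Paolini (2009).

## 3 Comparison Properties of Optimal Classifiers

This section leads up to the curvature inequality of Lemma 3.5.

### 3.1 Setting

Let $d\ge2$. The classes have densities $\rho_\pm=e^{V_\pm}$ on $\mathbb R^d$, with priors included and $V_\pm\in C^\infty$. Put $g=V_+-V_-$, so the Bayes classifier is $\{g>0\}$. Throughout, $a=2\varepsilon$ and $B_r=B(0,r)$ is an open ball. For a set $S$ we write $\rho_\pm(S)=\int_S\rho_\pm$ and $S_s=\{\operatorname{dist}(\cdot,S)\le s\}$.

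For $w:\mathbb R^d\to[0,1]$, let $w^+(x)$ and $w^-(x)$ be the supremum and infimum of $w$ on $B(x,\varepsilon)$. Both are semicontinuous. Define
$$\mathcal R(w)=\int \rho_+(1-w^-)+\rho_-w^+ .$$
The adversarial error of predicting $+1$ on $A$ is $\mathcal R(A)=\mathcal R(1_A)$. A set $\{\operatorname{dist}(\cdot,S)=s\}$ with $s>0$ has no density points and is therefore null, so closed attack balls give the same error.

For integrable densities, $A$ is *optimal* if it minimizes $\mathcal R$ over all sets. In general, $A$ is *locally optimal* if $\mathcal R(A')-\mathcal R(A)\ge0$ whenever $A'\triangle A$ is bounded, with the difference taken under the integral. The *cores* and the *gap* of $A$ are
$$P=\overline{\{\operatorname{dist}(\cdot,A^c)>\varepsilon\}},\qquad Q=\overline{\{\operatorname{dist}(\cdot,A)>\varepsilon\}},\qquad G=\mathbb R^d\setminus(P\cup Q).$$
Thus $\operatorname{dist}(P,Q)\ge a$ and $\partial A\subset G$. An open set that meets a core does so in positive measure.

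For a hypersurface with unit normal $\nu$, the principal curvatures $\kappa_i$ are the eigenvalues of $D\nu$, and the *inner side* is the side opposite to $\nu$. The equation of García Trillos and Murray is
$$\mathcal E:=V_+(x-\varepsilon\nu)-V_-(x+\varepsilon\nu)+\sum_i\ln\frac{1-\varepsilon\kappa_i}{1+\varepsilon\kappa_i}=0. \tag{1}$$

### 3.2 Results

Let $A$ be locally optimal. Integrating over thresholds shows that it also beats real-valued competitors.

**Lemma 3.1.** *If $w:\mathbb R^d\to[0,1]$ equals $1_A$ outside a bounded set, then $\mathcal R(w)-\mathcal R(A)\ge0$.*

Competitors can also be specified through their cores.

**Lemma 3.2.** *Let $P',Q'$ be measurable, at distance at least $a$, and equal to $P,Q$ outside a bounded set. Then*
$$\int\rho_+(1_{P'}-1_P)+\rho_-(1_{Q'}-1_Q)\le0 .$$
*If $A$ is optimal, the modification need not be bounded. In either case,*
$$P^c\subset Q_a,\qquad Q^c\subset P_a. \tag{2}$$

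The cores are nested as the prior varies, which makes them unique for most priors.

**Lemma 3.3.** *Let the densities be integrable. For all but countably many $t$, all optimal classifiers for $(e^{-t}\rho_+,\rho_-)$ have the same cores.*

The next two lemmas also hold with the labels exchanged. The first removes a core from regions where the other class dominates.

**Lemma 3.4.** *If $P$ meets an open ball $B$ of radius $s>a$, then $\sup_BV_+\ge\inf_BV_-+d\ln(1-a/s)$.*

The second is a one-sided form of (1) that assumes no regularity of $A$.

**Lemma 3.5.** *Let $s,s'\ge0$ with $s+s'=a$. Let $\Gamma$ be a smooth hypersurface through $x_0\in P_s$, with $P_s$ on its closed inner side near $x_0$. Suppose that at $x_0$ we have $1-s\kappa_i>0$ and $1+s'\kappa_i>0$ for all $i$, and*
$$\overline B(x_0+s'\nu,s')\cap P_s=\{x_0\}. \tag{3}$$
*Then*
$$V_+(x_0-s\nu)+\sum_i\ln(1-s\kappa_i)\ \ge\ V_-(x_0+s'\nu)+\sum_i\ln(1+s'\kappa_i).$$

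For $s=\varepsilon$ the conclusion is $\mathcal E\ge0$. For $s=a$, condition (3) is automatic.

## 4 Smoothness

### 4.1 Setting

Put $n=d-1$, and let $B'_r$ be the centered open ball in $\mathbb R^n$. The densities are *$\eta$-uniform* on a set if, on that set,
$$|g|+|\nabla g|\le\eta a,\qquad |\nabla V_-|+|\nabla^2V_-|\le\eta .$$
A classifier is *$\delta$-flat* if
$$B_3'\times(-3,-\delta]\subset P,\qquad B_3'\times[\delta,3)\subset Q .$$
Flatness forces $a\le2\delta$. Local optimality is preserved by rigid motions, by rescaling space and $\varepsilon$ together, and by multiplying both densities by one constant.

### 4.2 Results

Our main theorem makes no assumption on the set $\{g=0\}$.

**Theorem 4.1.** *Let $2\le d\le7$, let $K$ be compact, and suppose $|\nabla V_\pm|+|\nabla^2V_\pm|\le L$ on $K_1$. There are $\varepsilon_0,C>0$, depending only on $d$ and $L$, such that the following hold for $0<\varepsilon<\varepsilon_0$.*

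1. *If $A$ is locally optimal, then near each point of $\partial A\cap K$, the set $\partial A$ is a $C^\infty$ hypersurface separating $A$ from its complement. It satisfies (1), and $|\kappa_i|\le C\varepsilon^{-1/2}$.*
2. *If the densities are integrable, then for all but countably many $t$, all optimal classifiers for $(e^{-t}\rho_+,\rho_-)$ have the same interior and boundary in $K$.*

The constants do not depend on the prior. With equal constant densities, the proof applies at arbitrarily large scales.

**Corollary 4.2.** *If $2\le d\le7$, $\rho_\pm\equiv1$ and $\varepsilon>0$, then the boundary of every locally optimal set is empty or a hyperplane.*

The restriction on the dimension in Theorem 4.1 cannot be removed.

**Theorem 4.3.** *On $\mathbb R^4\times\mathbb R^4$, take equally likely centered Gaussian classes with covariances $\operatorname{diag}(I,I/3)$ and $\operatorname{diag}(I/3,I)$. There is $M$ such that, for all small $\varepsilon$, every optimal boundary has a point in $B_{M\varepsilon}$ where it is not a smooth hypersurface or where $\max_i|\kappa_i|\ge 1/(M^2\varepsilon)$.*

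In this example $\nabla g$ vanishes at a point of the Bayes boundary. Without such points, the dimension plays no role.

**Theorem 4.4.** *Let $d\ge2$ and let the densities be integrable. Suppose $\Sigma=\{g=0\}$ is nonempty and $\nabla g\ne0$ on $\Sigma$. Suppose also that for some $r_0>0$ and all $x$ outside a compact set,*
$$\sup_{B(x,r_0)}V_+\le\inf_{B(x,r_0)}V_--r_0 . \tag{4}$$
*Then there are $\varepsilon_0>0$ and a $C^\infty$ family of compact hypersurfaces $(\Sigma^\varepsilon)_{0\le\varepsilon<\varepsilon_0}$ satisfying (1), with $\Sigma^0=\Sigma$. For $0<\varepsilon<\varepsilon_0$, a set is optimal if and only if it lies between the open inner region of $\Sigma^\varepsilon$ and its closure. The normal displacement of $\Sigma^\varepsilon$ from $\Sigma$ is*
$$-\varepsilon\,\frac{2\sum_i\kappa_i+\nu\cdot\nabla(V_++V_-)}{|\nabla g|}+O(\varepsilon^2)$$
*in every $C^k(\Sigma)$, where $\nu=-\nabla g/|\nabla g|$ and the $\kappa_i$ are those of $\Sigma$.*

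Condition (4) holds, for example, for Gaussians when the covariance of the positive class is strictly smaller than that of the negative class. The evolution of García Trillos and Murray is the derivative of (1) in $\varepsilon$, so $\Sigma^\varepsilon$ is a smooth solution of their initial value problem.

### 4.3 Proof Sketch of Theorem 4.1

Lemma 3.4 gives $|g|=O(\sqrt\varepsilon)$ on $\partial A$. After magnifying a ball of radius $c\sqrt\varepsilon$, the densities are nearly uniform and the attack radius is still small. Two steps remain.

#### 4.3.1 Flatness

**Lemma 4.5.** *Let $2\le d\le7$ and $\delta>0$. For all large $M$, the following holds. If $A$ is locally optimal, $0\in G$, $a\le1/M$, and the densities are $(1/M)$-uniform on $B_M$, then a rotation of $A$ is $\delta$-flat.*

Lemma 3.1 lets us join $A$ to a smooth competitor by a convex combination. It follows that limits of locally optimal classifiers minimize the classical perimeter, and for $d\le7$ such limits are halfspaces.

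#### 4.3.2 Improvement of Flatness

**Lemma 4.6.** *For every $d\ge2$ there is $\delta>0$ with the following property. Let $A$ be locally optimal and $\delta$-flat, with densities $\delta$-uniform on $B_5$. Then in $B_{1/4}$, the set $\partial A$ is a single $C^\infty$ graph satisfying (1), with $|\kappa_i|\le1$. In this ball, the interiors of $A$ and $A^c$ are $\{\operatorname{dist}(\cdot,P)<\varepsilon\}$ and $\{\operatorname{dist}(\cdot,Q)<\varepsilon\}$.*

By Lemma 3.5, the top of $P$ is nearly subharmonic and the bottom of $Q_a$ is nearly superharmonic. We must show that these two sheets agree. Sliding paraboloids touch both above almost every point. At such a point the sheets either coincide or are at least $a$ apart. The second alternative is impossible at small scales. At large scales it doubles the thickness of the gap, so optimality makes it rare. The sheets therefore have a common harmonic limit, which improves their quadratic approximation at the next scale.

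## 5 Discussion and Open Problems

**Higher dimensions.** Theorem 4.3 does not decide whether the boundary is singular or only curved at scale $\varepsilon$. Since Lemma 4.6 holds for all $d$, it may also be possible to bound the size of the exceptional set.

**Other norms.** We use Euclidean balls throughout. For $\ell_\infty$ attacks one should expect facets, and a different notion of regularity is needed.

**Larger radii.** The radius $\varepsilon_0$ in Theorem 4.1 comes from compactness and is not explicit. We do not know when the family in Theorem 4.4 first stops being optimal.

## A Appendix

### A.1 Comparison Proofs

**Proof of Lemma 3.1.** For $t\in(0,1)$, the set $\{w>t\}$ agrees with $A$ outside a fixed bounded set. Its indicator $w_t$ satisfies
$$w_t^+=1[w^+>t],\qquad 1[w^->t]\le w_t^-\le1[w^-\ge t].$$
Hence $\mathcal R(w)-\mathcal R(A)=\int_0^1(\mathcal R(w_t)-\mathcal R(A))\,dt\ge0$. ∎

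**Proof of Lemma 3.2.** Almost everywhere, $1_A^-=1_P$ and $1-1_A^+=1_Q$. The set
$$A'=\big(A\cup\{\operatorname{dist}(\cdot,P')<\varepsilon\}\big)\setminus\{\operatorname{dist}(\cdot,Q')<\varepsilon\}$$
has $1_{A'}^-\ge1_{P'}$ and $1-1_{A'}^+\ge1_{Q'}$. It differs from $A$ only within distance $\varepsilon$ of the modification. Comparing $A$ with $A'$ proves the inequality. If $x\notin P\cup Q_a$, a small ball about $x$ could be added to $P$, contradicting that inequality. This and the symmetric argument give (2). ∎

**Proof of Lemma 3.3.** Let $(P,Q)$ and $(P',Q')$ be optimal cores for $t$ and $t'<t$. Compare them with $(P\cap P',Q\cup Q')$ and $(P\cup P',Q\cap Q')$ respectively. Lemma 3.2 gives
$$e^{-t'}\rho_+(P\setminus P')\le\rho_-(Q'\setminus Q)\le e^{-t}\rho_+(P\setminus P').$$
So $P\setminus P'$ is null, and hence empty.

Choose one optimal positive core $P^t$ for each $t$. Every optimal positive core at $t$ lies between $\bigcup_{s>t}P^s$ and $\bigcap_{s<t}P^s$. At a continuity point of the monotone function $t\mapsto\rho_+(P^t)$, all such cores agree up to null sets, and hence exactly. By (2), $Q=\overline{\{\operatorname{dist}(\cdot,P)>a\}}$ is then determined as well. ∎

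**Proof of Lemma 3.4.** Let $\Theta$ be the dilation by $1-a/s$ about the center of $B$. It moves points of $B$ by less than $a$, so $\Theta(P\cap B)$ misses $Q$. This image is at distance at least $a$ from $B^c$. Comparing with $(P\setminus B,\ Q\cup\Theta(P\cap B))$ gives
$$(1-a/s)^d\,|P\cap B|\inf_B\rho_-\le|P\cap B|\sup_B\rho_+ ,$$
and $|P\cap B|>0$. ∎

**Proof of Lemma 3.5.** First let $s=0$. Choose coordinates $(x,z)\in\mathbb R^n\times\mathbb R$ with $x_0=0$ and $\nu=e_d$, and write $\Gamma$ as the graph of $\varphi$. Add $\beta|x|^2$ to $\varphi$, with $\beta>0$ small, so that the touching is strict. Choose $r$ so small that $P\cap B_r$ lies below the original graph and $\nabla^2\varphi\preceq I/a$ on $B'_r$.

We cut $P$ along a threshold of the predictor $\varphi(x)-z$. The caps
$$D^\tau=\{(x,z)\in P\cap B_r:\ \varphi(x)-z<\tau\}$$
have positive measure and shrink to $\{0\}$ as $\tau\downarrow0$. Let $\nu(x)$ be the upward normal of the graph of $\varphi$, and put $\Theta(x,z)=(x,z)+a\nu(x)$. This is a diffeomorphism near $0$, with Jacobian $\prod_i(1+a\kappa_i)$ at $0$.

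We claim that $\operatorname{dist}(\Theta(D^\tau),P\setminus D^\tau)\ge a$ for small $\tau$. For points of $P\setminus B_r$ this follows from (3) and continuity. Now let $X=(x,z)\in D^\tau$ and $Y=(y,z')\in P\cap B_r$ with $|Y-\Theta(X)|<a$. Then $(Y-X)\cdot\nu(x)>|Y-X|^2/(2a)$, so
$$z'-z>\nabla\varphi(x)\cdot(y-x)+\frac{|y-x|^2}{2a}\ge\varphi(y)-\varphi(x).$$
Hence $Y\in D^\tau$, which proves the claim.

The set $\Theta(D^\tau)\cap Q$ lies in the null set $\{\operatorname{dist}(\cdot,P)=a\}$. Comparing with $(P\setminus D^\tau,\ Q\cup\Theta(D^\tau))$ therefore gives $\rho_-(\Theta(D^\tau))\le\rho_+(D^\tau)$. Divide by $|D^\tau|$, and let $\tau\to0$ and then $\beta\to0$.

Now let $s>0$. If $y\in P$ and $x_0\in\overline B(y,s)$, this ball lies on the inner side of $\Gamma$ near $x_0$. This forces $y=y_0:=x_0-s\nu$. In particular $y_0\in P$. The parallel surface $\Gamma'=\{x-s\nu(x):x\in\Gamma\}$ is smooth near $y_0$, with curvatures $\kappa_i/(1-s\kappa_i)$. Near $y_0$ the core $P$ lies on its inner side, since otherwise a point of $\Gamma$ near $x_0$ would be interior to $P_s$.

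If $y\in P\cap\overline B(y_0+a\nu,a)$, then $\overline B(y,s)$ meets $\overline B(x_0+s'\nu,s')$. By (3) it does so at $x_0$, so $y=y_0$. The case $s=0$ thus applies to $\Gamma'$ at $y_0$, and gives the stated inequality. ∎

### A.2 Flatness Proofs

We first need a density estimate, of the kind proved by Cesaroni et al. (2018).

**Lemma A.1.** *There are $c,\eta>0$, depending only on $d$, with the following property. If $A$ is locally optimal, $x\in P$, and the densities are $\eta$-uniform on $B(x,1)$, then $|P\cap B(x,s)|\ge cs^d$ for $3a\le s\le1$. The same holds for $Q$.*

**Proof.** Take $x=0$ and normalize so that $1/2\le\rho_\pm\le2$ on $B_1$. Put $m(s)=\rho_-(P\cap B_s)>0$. For $s+2a\le1$, the set $N=\{\operatorname{dist}(\cdot,P\cap B_s)<a\}$ misses $Q$. Comparing with $(P\setminus B_{s+2a},\ Q\cup N)$ gives $\rho_-(N)\le e^{\eta a}m(s+2a)$. By the Brunn–Minkowski inequality,
$$\rho_-(N)\ge m(s)+c_1\big(a\,m(s)^{1-1/d}+a^d\big)\ge\big(m(s)^{1/d}+2c_2a\big)^d .$$
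For small $\eta$ it follows that $m(s+2a)^{1/d}\ge m(s)^{1/d}+c_2a$. Iterate from a radius in $(0,2a]$. ∎

**Proof of Lemma 4.5.** Suppose there are counterexamples with $M\to\infty$. We omit the sequence index and normalize $\rho_-(0)=1$. Then $a\to0$, and locally uniformly $\rho_\pm\to1$ and $(\rho_+-\rho_-)/a\to0$.

*Compactness.* Comparing with $(P\setminus B_{s+a},\ Q\cup B_s)$ gives
$$\rho_-(G\cap B_s)\le\rho_+(B_{s+a}\setminus B_s)+\int_{B_s}|\rho_+-\rho_-|\le C_sa .$$
The function $f=\min\{1,\operatorname{dist}(\cdot,Q)/a\}$ equals $1$ on $P$ and $0$ on $Q$, and $|\nabla f|\le1_G/a$ almost everywhere. Along a subsequence, $f\to1_E$ in $L^1_{\rm loc}$ for a set $E$ of locally finite perimeter.

*Minimality.* Let $\chi,\psi:\mathbb R^d\to[0,1]$ be smooth, with $\chi$ compactly supported, and let $D=\operatorname{supp}\nabla\chi$. Put $w=\chi\psi+(1-\chi)1_A$ and write $\operatorname{osc}w=w^+-w^-$. For $y\in B(x,\varepsilon)$,
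$$w(y)=\chi(x)\psi(y)+(1-\chi(x))1_A(y)+(\chi(y)-\chi(x))(\psi(y)-1_A(y)).$$
Since $\operatorname{osc}1_A=1_G$ almost everywhere, we obtain
$$\operatorname{osc}w-\operatorname{osc}1_A\le\chi\,(\operatorname{osc}\psi-1_G)+a\|\nabla\chi\|_\infty1_{D_\varepsilon}\big(|\psi-f|+1_G+O(\varepsilon)\big).$$
The integrand of $\mathcal R(w)$ equals $\rho_++\rho_-\operatorname{osc}w-(\rho_+-\rho_-)w^-$. So Lemma 3.1 gives $\int\rho_-(\operatorname{osc}w-\operatorname{osc}1_A)\ge-o(a)$. Divide by $a$ and use $|\nabla f|\le 1_G/a$ and lower semicontinuity:
$$\int\chi\,d|D1_E|\le\int\chi|\nabla\psi|+\|\nabla\chi\|_\infty\int_D|\psi-1_E| .$$
Let $E'$ have locally finite perimeter, with $E'\triangle E\Subset B_s$. Take $\chi=1$ on $B_{s+1}$ and let $\psi$ run through mollifications of $1_{E'}$. The last integral tends to zero, and we obtain $\operatorname{Per}(E;B_s)\le\operatorname{Per}(E';B_s)$.

*Conclusion.* For $d\le7$, a set that minimizes perimeter in every ball is a halfspace, empty, or all of $\mathbb R^d$, up to a null set (Simons, 1968; Giusti, 1984, Chapter 17). By (2), the origin is within $a$ of both cores. Lemma A.1 then shows that $E$ and $E^c$ both have positive density at $0$. After a rotation, $E=\{x_d<0\}$.

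Suppose a point $x\in B_3'\times(-3,-\delta]$ lies outside $P$. By (2) and Lemma A.1, $|Q\cap B(x,\delta/2)|$ is bounded below along the sequence. This cannot happen infinitely often, since $f=0$ on $Q$ and $f\to1_E$. The same argument applies to $Q$, so the classifiers are eventually $\delta$-flat, a contradiction. ∎

### A.3 Improvement of Flatness Proofs

Assume the hypotheses of Lemma 4.6 with $\delta=\gamma^2$, where $\gamma$ is small. For $x\in B_2'$ define
$$p^+(x)=\max\{z\in[-1,1]:(x,z)\in P\},\qquad p^-(x)=\min\{z\in[-1,1]:(x,z)\in Q_a\}.$$
Then $p^+$ is upper semicontinuous and $p^-$ is lower semicontinuous. By (2), $(x,z)\in P$ for $-1\le z\le p^-(x)$. With flatness, this gives $-\delta\le p^-\le p^+\le\delta$.

For the graph of $\varphi$, with point $X=(x,\varphi(x))$ and upward normal $\nu$, put
$$F[\varphi](x)=\frac1a\Big(V_+(X)-V_-(X+a\nu)-\sum_i\ln(1+a\kappa_i)\Big).$$
Let $J(v)$ be the derivative of $v\mapsto v/\sqrt{1+|v|^2}$. Then $F[\varphi]=F_0(\nabla^2\varphi,\nabla\varphi)+F_1(X,\nu)$, where
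$$F_0(H,v)=-\frac1a\ln\det(I-aJ(v)H),\qquad F_1=\frac{g(X)}a-\int_0^1\nabla V_-(X+sa\nu)\cdot\nu\,ds .$$
Near $(0,0)$, the function $F_0$ is smooth uniformly in $a\le1$, with $F_0(0,v)=0$ and $D_HF_0(0,0)=I$. The size and Lipschitz constant of $F_1$ are $O(\delta)$.

Let $\|\pi\|$ be the largest absolute coefficient of a polynomial $\pi$. The next lemma is stated at $0$, and applies after a horizontal translation at any point of $B_1'$.

**Lemma A.2.** *There are $\theta\in(0,1/4)$ and $C_0$, depending only on $d$, such that the following holds for all sufficiently small $\gamma$. Let $0<r\le1$ and $h=\gamma r^{5/2}$. Let $\pi$ be a quadratic with $\|\pi\|\le\gamma^{2/3}$ and $F[\pi](0)=0$, and suppose*
$$|p^\pm-\pi|\le h\ \text{ on }B_r',\qquad |p^\pm-\pi|\le\gamma^{2/3}|x|^2\ \text{ on }B_1'\setminus B_r' .$$
*Then there is a quadratic $q$ with $\|q\|\le C_0$ such that $\pi'=\pi+hq(\cdot/r)$ satisfies $F[\pi'](0)=0$ and $|p^\pm-\pi'|\le\theta^{5/2}h$ on $B'_{\theta r}$.*

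**Proof.** The constants $\theta,C_0$ are fixed in Step 5. Suppose there is a sequence of counterexamples with $\gamma\to0$. Put $u^\pm(\xi)=(p^\pm-\pi)(r\xi)/h$, so that $-1\le u^-\le u^+\le1$ on $B_1'$.

On $B_r'$ we have $|F[\pi]|\le C(\|\pi\|^2+\delta)r=o(h/r^2)$. Also $h/r^2\to0$. Therefore
$$\frac{r^2}{h}F[\pi+hq(\cdot/r)](r\xi)=\Delta q+o(1), \tag{5}$$
uniformly for $\xi\in B_1'$ and for $q$ in any bounded set of quadratics.

*Step 1: test functions.* Fix $\Lambda$. Suppose a quadratic $q$ with $\|q\|\le\Lambda$ touches $u^+$ locally from above at $\xi_0\in B'_{3/4}$, and $u^+\le q+\Lambda|\xi-\xi_0|^2$ on $B_1'$. We show that $\Delta q\ge-o(1)$, uniformly in $q$ and $\xi_0$.

Let $\varphi=\pi+hq(\cdot/r)$ and $x_0=r\xi_0$. On all of $B_1'$,
$$p^+(x)\le\varphi(x_0)+\nabla\varphi(x_0)\cdot(x-x_0)+o(1)|x-x_0|^2 .$$
Inside $B_r'$ this follows from the assumption on $q$. Outside, it follows from the second bound on $p^+-\pi$, because $|x-x_0|\ge|x|/4\ge r/4$ there. So the closed ball of radius $a$ tangent to the graph from above meets $P$ only at the point of tangency. Lemma 3.5 with $s=0$ gives $F[\varphi](x_0)\ge0$, and (5) proves the assertion.

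If instead $q$ touches $u^-$ locally from below, apply Lemma 3.5 to $Q$ with $s=a$ and the downward normal. This gives $F[\varphi](x_0)\le0$, so $\Delta q\le o(1)$.

*Step 2: limits.* Pass to a subsequence along which the hypographs of $u^+$ and the epigraphs of $u^-$ converge locally as closed sets. Their limits define functions $\overline u\ge\underline u$. These are the upper and lower half-relaxed limits, and they are unchanged along further subsequences.

Suppose $q$ is quadratic and $\overline u-q$ has a strict local maximum in $B'_{3/4}$. The maximizers of $u^+-q$ over a fixed small closed ball converge to that point. Since $|u^+|\le1$, Step 1 applies with some fixed $\Lambda$, after adding bounded constants to $q$. Hence $\Delta q\ge0$. So $\overline u$ is subharmonic on $B'_{3/4}$, and likewise $\underline u$ is superharmonic.

*Step 3: contact sets are large.* Fix $b\ge100$. Let $E^+$ be the set of maximizers of $u^+(\xi)-\frac b2|\xi-y|^2$, as $y$ ranges over $\overline{B'_{1/2}}$. Each maximizer lies within $2/\sqrt b$ of its $y$. Consider the convex function
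$$\Psi(y)=\sup_{\xi\in B_1'}\Big(\frac{u^+(\xi)}b-\frac{|\xi|^2}2+\xi\cdot y\Big).$$
At almost every $y\in B'_{1/2}$ it has an Alexandrov Hessian $H$, and the maximizer is $\xi_0=\nabla\Psi(y)$. For $s>0$ let $N=(H+sI)^{-1}$. Evaluating $\Psi$ at $y+N(\xi-\xi_0)$ shows that, for $\xi$ near $\xi_0$,
$$\frac{u^+(\xi)}b\le\frac{|\xi|^2}2-\xi\cdot y+\Psi(y)-\frac12(\xi-\xi_0)^{\mathsf T}N(\xi-\xi_0),$$
with equality at $\xi_0$. Without the last term, the inequality holds on all of $B_1'$.

Cap the eigenvalues of $N$ at $n+1$. The local inequality still holds, and Step 1 applies with $\Lambda$ depending only on $b$ and $d$. The capped matrix thus has trace at most $n+o(1)$, so eventually no eigenvalue was capped. The arithmetic-geometric mean inequality and the limit $s\to0$ give $\det H\ge1-o(1)$, uniformly in $y$.

The map $\nabla\Psi$ is injective on points with positive definite Hessian. The area formula therefore gives $|E^+|\ge|B'_{1/2}|-o(1)$. Define $E^-$ in the same way from $-u^-$; it satisfies the same bound. Both sets lie in the ball of radius $1/2+2/\sqrt b$, so
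$$|B'_{1/2}\setminus(E^+\cap E^-)|\le Cb^{-1/2}+o(1). \tag{6}$$

*Step 4: the sheets agree at most contact points.* We show that $Z=\{\xi\in E^-:u^+(\xi)>u^-(\xi)\}$ has measure $o(1)$. Let $\ell(x)$ be the length of $G\cap(\{x\}\times(-1,1))$. The open segment of length $a$ above $(x,p^+(x))$ lies in $G$, so $\ell\ge a$ everywhere.

Let $x\in rZ$ and $X=(x,p^-(x))$. A smooth graph with small slope touches $Q_a$ from below at $X$. As in the proof of Lemma 3.5, $X+a\nu\in Q$, where $\nu$ is its upward normal. The open ball $B(X+a\nu,a)$ misses $P$ and contains the open vertical segment of length $a$ above $X$. Since $p^+(x)>p^-(x)$, we get $p^+(x)\ge p^-(x)+a$.

If that segment misses $Q$, it lies in $G$. If it contains a point of $Q$, take the lowest point of $P$ above that point; the open segment of length $a$ below it lies in $G$. In both cases the gap has length at least $a$ below $p^+(x)$. Thus $\ell\ge2a$ on $rZ$.

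We may assume $Z\ne\emptyset$, so $a\le2h=o(r)$. Put $R=0.9r$ and $a'=a\sqrt{1+\sup_{B_1'}|\nabla\pi|^2}=(1+o(1))a$. Consider the slab
$$S=\{(x,z):|x|<R+a,\ |z-\pi(x)|<h+3a\}.$$
In $B'_{R+a}\times(-1,1)$, points below $S$ lie in $P$, and points above it lie in $Q$ by (2). Inside $S$, replace the two cores by
$$\{|x|<R,\ z\le\pi(x)\}\quad\text{and}\quad\{|x|<R,\ z\ge\pi(x)+a'\}.$$
The new sets are at distance at least $a$, by the choice of $a'$ and the empty collar $R\le|x|<R+a$. Their gap in $S$ has volume at most
$$a'|B_R'|+C(h+a)ar^{n-1}=(1+o(1))a|B_R'| .$$
After normalization, $\rho_-=1+o(1)$ and $\rho_+-\rho_-=o(a)$ on $S$. Lemma 3.2 then gives $\int_{B_R'}\ell\le(1+o(1))a|B_R'|$. Since $rZ\subset B_R'$, the two lower bounds on $\ell$ imply $|Z|=o(1)$.

*Step 5: conclusion.* Suppose $\xi$ belongs to $(E^+\cap E^-)\setminus Z$ along a subsequence. Along it, $u^+(\xi)=u^-(\xi)$, and the touching paraboloids give
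$$u^+(\xi)-2b|\xi'-\xi|\le u^-(\xi')\le u^+(\xi')\le u^+(\xi)+2b|\xi'-\xi| \qquad(\xi'\in B_1').$$
Hence $\overline u(\xi)=\underline u(\xi)$. By (6) and Step 4, such points fill $B'_{1/2}$ up to measure $Cb^{-1/2}$. Letting $b\to\infty$ gives $\overline u=\underline u$ almost everywhere in $B'_{1/2}$. Their difference is nonnegative and subharmonic, so it vanishes everywhere there. Thus $u^\pm$ converge locally uniformly to one harmonic function $u$ with $|u|\le1$.

Let $q_0$ be its second-order Taylor polynomial at $0$. Then $\Delta q_0=0$, $\|q_0\|\le C$ and $|u-q_0|\le C\theta^3$ on $B_\theta'$, with $C=C(d)$. Fix $\theta$ with $C\theta^3\le\theta^{5/2}/2$, and put $C_0=C+1$. By (5) and the intermediate value theorem, there is $t=o(1)$ such that $q=q_0+t|\xi|^2$ gives $F[\pi'](0)=0$. This $q$ eventually satisfies the conclusion, a contradiction. ∎

**Proof of Lemma 4.6.** Fix a point of $B_1'$ and translate it to $0$. Choose $\pi_0=t|x|^2$ with $t=O(\delta)$ and $F[\pi_0](0)=0$. Then $|p^\pm-\pi_0|\le\gamma$ on $B_1'$. We apply Lemma A.2 at the radii $r_j=\theta^j$ to obtain quadratics $\pi_j$.

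Its hypotheses persist. The increments satisfy $\|\pi_{j+1}-\pi_j\|\le C_0\gamma r_j^{1/2}$, so $\|\pi_j\|\le C\gamma$. For $r_{i+1}\le|x|<r_i$ with $i<j$,
$$|p^\pm-\pi_j|(x)\le\gamma r_i^{5/2}+C\gamma\sum_{l=i}^{j-1}r_l^{1/2}(r_l^2+|x|^2)\le C\gamma|x|^{5/2}.$$
For small $\gamma$ we have $C\gamma\le\gamma^{2/3}$, as required.

In the limit, every $x_0\in B_1'$ has a quadratic $\pi$ with $\|\pi\|\le C\gamma$, $F[\pi](x_0)=0$ and $|p^\pm-\pi|\le C\gamma|x-x_0|^{5/2}$ for $|x-x_0|<1$. So $p^+=p^-=:p$ on $B_1'$. These uniform expansions imply $\|p\|_{C^{2,1/2}(B'_{3/4})}\le C\gamma$ and $F[p]=0$. A $C^2$ solution of a smooth elliptic equation is smooth (Gilbarg and Trudinger, 2001, Lemma 17.16).

In $B_1'\times(-1,1)$, the core $P$ is the subgraph of $p$. Since $p$ is small in $C^2$, the normal coordinates $X+s\nu(X)$ cover $B_{1/3}$, and $s$ is the signed distance to $\partial P$. By (2), $Q=\{s\ge a\}$ there. Points with $s<\varepsilon$ are at distance less than $\varepsilon$ from $P$, so they lie in $A$. Points with $s>\varepsilon$ are at distance less than $\varepsilon$ from $Q$, so they lie outside $A$. Thus $\partial A=\{s=\varepsilon\}$ in $B_{1/4}$. This parallel surface has curvatures $O(\gamma)$, and on it the equation $F[p]=0$ becomes (1). ∎

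### A.4 Smoothness Results

**Proof of Theorem 4.1.** Take $\delta$ from Lemma 4.6 and $M\ge\max\{5,1/\delta\}$ from Lemma 4.5. Let $x_0\in\partial A\cap K_{1/2}$. By (2), both cores meet $B(x_0,\sqrt a)$. Lemma 3.4, applied to each, gives $|g(x_0)|\le C\sqrt a$.

Rescale about $x_0$ so that $r=c\sqrt a$ becomes $1$, where $c\le1/M$. The new value of $a$ is $\tilde a=\sqrt a/c$. On $B_M$, the rescaled functions satisfy
$$|g|+|\nabla g|\le C\sqrt a=Cc\,\tilde a,\qquad|\nabla V_-|+|\nabla^2V_-|\le Cr .$$
Choose $c$ with $Cc\le1/M$, and then $\varepsilon_0$ so that $\tilde a\le1/M$ and $Cr\le1/M$. Lemmas 4.5 and 4.6 give part 1, with curvatures at most $1/r$.

A point of $K$ either lies in a core or is within $\varepsilon$ of $\partial A$. So by Lemma 4.6, the cores determine the interiors of $A$ and $A^c$ in $K$. Part 2 follows from Lemma 3.3. ∎

**Proof of Corollary 4.2.** Lemmas 4.5 and 4.6 apply around every $x_0\in\partial A$ at every scale $r\ge Ma$. Thus $\partial A\cap B(x_0,r/4)$ is a single graph with curvatures at most $1/r$. Let $r\to\infty$. ∎

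**Proof of Theorem 4.3.** Write $x=(u,v)$, $r=|x|$ and $\zeta=(|u|^2-|v|^2)/r^2$. Up to a common constant, $V_\pm=-r^2\pm g/2$ with $g=\zeta r^2$.

*A smooth predictor.* Let $\psi=\zeta\,\omega(r)$, where $\omega$ is smooth on $(0,\infty)$ with $\omega'>0$, $\omega=r^{7/2}$ for $r\le1$, and $\omega=2-1/r$ for $r\ge2$. Away from $0$, its level sets are smooth with normal $\nu=-\nabla\psi/|\nabla\psi|$. For $r\le1$ and $k=7/2$,
$$\Delta\psi=(k^2+6k-16)r^{k-2}\zeta,\qquad|\nabla\psi|^2=r^{2k-2}\big(k^2\zeta^2+4(1-\zeta^2)\big),$$
and therefore
$$-|\nabla\psi|^3\sum_i\kappa_i=r^{3k-4}\,\zeta\,\big[(7k-16)k^2\zeta^2+4(k-3)(4-k)(1-\zeta^2)\big].$$
The bracket is positive. So $-\sum_i\kappa_i=m\zeta/r$, where $m$ is bounded below by a positive constant.

Let $U=\{0<r\le2\}\cup\{|\zeta|\le1/2\}$. On $U$, both $\nu$ and $rD\nu$ are bounded, as are their angular derivatives. The quantities $x\cdot\nu$, $g(\nu)$ and all odd power sums of the $\kappa_i$ change sign when $u$ and $v$ are exchanged. They are invariant under rotations of $u$ and of $v$, so they vanish where $\zeta=0$. Hence on $U\cap\{r\ge C\varepsilon\}$,
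$$V_+(x-\varepsilon\nu)-V_-(x+\varepsilon\nu)=g(x)+4\varepsilon\,x\cdot\nu+\varepsilon^2g(\nu)=\zeta\,\big(r^2+O(\varepsilon r)\big).$$
For the same reason, the sum of logarithms in (1) equals $\zeta\,(2m\varepsilon/r+O(\varepsilon^3/r^3))$ for $r\le1$, and is $O(|\zeta|\varepsilon)$ for $r\ge1$. So for a large constant $C_1$ and small $\varepsilon$, the quantity $\mathcal E$ has the sign of $\zeta$ on $U\cap\{r\ge C_1\varepsilon\}$.

*Trapping the cores.* Lemma 3.4 with $s=\sqrt a$ gives $g\ge-C\sqrt a\,(1+r)$ on $P_\varepsilon$. Thus $P_\varepsilon\cap\{\zeta<0\}\subset U$, and the negative part of $\psi$ on $P_\varepsilon$ tends to zero at infinity.

Suppose $\inf_{P_\varepsilon}\psi<-(C_1\varepsilon)^{7/2}$. The infimum is attained at some $x_0\in U$ with $\zeta<0$ and $r\ge C_1\varepsilon$. On $\overline B(x_0,2\varepsilon)$ we have $|\nabla^2\psi|\le C|\nabla\psi(x_0)|/r$. For large $C_1$, Taylor's formula shows that the level set through $x_0$ satisfies the hypotheses of Lemma 3.5 with $s=\varepsilon$. This gives $\mathcal E\ge0$, a contradiction. So $\psi\ge-(C_1\varepsilon)^{7/2}$ on $P$, and by symmetry $\psi\le(C_1\varepsilon)^{7/2}$ on $Q$.

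*Conclusion.* In $B_1$ we have $|\psi|\ge\operatorname{dist}(\cdot,\{g=0\})^{7/2}$. By (2), $\partial A\cap B_{1/2}$ therefore lies within $C_2\varepsilon$ of the cone $\{g=0\}$, where $C_2=C_1+2$. Also by (2), $2C_2\varepsilon e_1\in P$ and $2C_2\varepsilon e_8\in Q$, so $\partial A$ meets $B_{3C_2\varepsilon}$.

Suppose $\partial A\cap B_{M\varepsilon}$ is a smooth hypersurface with curvatures below $1/(M^2\varepsilon)$. After division by $M\varepsilon$, it contains a graph within $O(1/M)$ of a seven-dimensional disc of radius $1/2$ centered at $0$. That disc is then within $O(1/M)$ of the cone. This is impossible for large $M$, since the nondegenerate quadratic form $g$ vanishes on no hyperplane. ∎

**Proof of Theorem 4.4.** By (4), $\Sigma$ is compact. For small $s_0$, the flow of $-\nabla g/|\nabla g|^2$ gives coordinates $(\sigma,s)\in\Sigma\times(-s_0,s_0)$ on $\{|g|<s_0\}$, with $s=-g$. For the graph $\{s=w(\sigma)\}$,
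$$\mathcal E[w]=-w+\varepsilon N(\varepsilon,\sigma,w,\nabla w,\nabla^2w). \tag{7}$$
Here $N$ is smooth up to $\varepsilon=0$. It is uniformly elliptic for small $\varepsilon$ when $|w|\le 0.9s_0$ and the first two derivatives of $w$ are bounded.

*Existence.* Equation (7) determines a formal solution $\sum_{j\ge1}\varepsilon^jw_j$ recursively, with $w_1=-2\sum_i\kappa_i-\nu\cdot\nabla(V_++V_-)$. By Borel's lemma there is a smooth $\hat w(\varepsilon,\sigma)$ with this Taylor series. Then $\mathcal E[\hat w]$ and all its derivatives are $O(\varepsilon^\infty)$, meaning $O(\varepsilon^j)$ for every $j$.

The linearization at $\hat w$ is $\mathcal L=-1+\varepsilon\mathcal L_0$, where $\mathcal L_0$ is uniformly elliptic with uniformly smooth coefficients. For small $\varepsilon$, the maximum principle gives $\|e\|_\infty\le2\|\mathcal Le\|_\infty$. The Schauder estimate for $\mathcal L_0$ and interpolation then give
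$$\|e\|_{C^{2,1/2}}\le C\varepsilon^{-2}\|\mathcal Le\|_{C^{0,1/2}}, \tag{8}$$
and $\mathcal L$ is invertible by the Fredholm alternative.

Write $\mathcal E[\hat w+e]=\mathcal E[\hat w]+\mathcal Le+\varepsilon T(e)$, where $T$ vanishes to second order at $e=0$. By (8), the map $e\mapsto-\mathcal L^{-1}(\mathcal E[\hat w]+\varepsilon T(e))$ is a contraction of the ball of radius $\varepsilon^2$ in $C^{2,1/2}$. Its fixed point has norm $O(\varepsilon^\infty)$. By the implicit function theorem and elliptic regularity, $w=\hat w+e$ is smooth in $(\varepsilon,\sigma)$ for $\varepsilon>0$.

Let $D$ be a string of derivatives in $\varepsilon$ and along smooth vector fields on $\Sigma$. Applying $D$ to the equation for $e$ gives an equation for $De$. Its operator is the linearization at $w$, which also satisfies (8). Each term on its right side contains a derivative of $\mathcal E[\hat w]$, or at most two spatial derivatives of $D'e$ for a shorter string $D'$. By induction, $\|De\|_{C^{2,1/2}}=O(\varepsilon^\infty)$ for every $D$. So $w$ is smooth up to $\varepsilon=0$. Let $\Sigma^\varepsilon$ be its graph. The displacement formula follows from the value of $w_1$.

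*Uniqueness.* Let $A$ be optimal. By Lemma 3.4, condition (4) and compactness, for small $\varepsilon$ we have $P_\varepsilon\subset\{g>-s_0/2\}$ and $Q_\varepsilon\subset\{g<s_0/2\}$.

Consider the thresholds of the predictor $w(\sigma)-s$. For $|\tau|\le3s_0/4$, let $\Omega^\tau$ be the closed inner region of the graph of $w+\tau$. These graphs have interior and exterior tangent balls of a fixed radius. By (7),
$$\mathcal E[w+\tau]=-\tau\,(1+O(\varepsilon)).$$
Let $\tau\ge0$ be smallest with $P_\varepsilon\subset\Omega^\tau$. If $\tau>0$, then $\partial\Omega^\tau$ touches the compact set $P_\varepsilon$. Lemma 3.5 with $s=\varepsilon$ gives $\mathcal E[w+\tau]\ge0$ at the contact point, a contradiction. So $P_\varepsilon\subset\Omega^0$. The same argument with the labels exchanged shows that $Q_\varepsilon$ misses the interior of $\Omega^0$.

By (2), every point at distance greater than $\varepsilon$ from $\Omega^0$ lies in $Q$. The exterior ball condition then puts every point outside $\Omega^0$ at distance less than $\varepsilon$ from $Q$, so $A\subset\Omega^0$. Likewise $\operatorname{int}\Omega^0\subset A$. Finally, an optimal set exists (Awasthi et al., 2021), and all sets between $\operatorname{int}\Omega^0$ and $\Omega^0$ have the same error, so all of them are optimal. ∎
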